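\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\def\d{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\BM}{\mathcal{B}^{\mathrm{M}}}
\newcommand{\hM}{h^{\mathrm{M}}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

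\title{Robust Bayesian Portfolio Optimization under Mean-Square Posterior Ambiguity: Hidden Convexity and a Sharp Saddle-Point Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an investor with exponential utility who learns an unknown drift from prices and guards against every drift whose $L^2$ distance from the Bayesian estimator is at most $\epsilon(t)$ at each time $t$. The problem was posed by Liang, Liu and Ma, whose Hamilton--Jacobi--Bellman--Isaacs equation covers only the smaller set on which the distance is bounded pointwise. We assume a sub-Gaussian prior and a positive, continuous, nonincreasing tolerance, and we measure drifts in Sharpe-ratio units.

When the alternative drifts may depend on the price path, we identify the closed convex hull of the ambiguity set: it combines drift distortion with a random breakdown of the model. This characterizes the value and the unique optimal strategy, and leads to a necessary and sufficient deterministic condition for a saddle point. Under that condition the solution is explicit, also for the original Markovian ambiguity set. The worst-case drift is the posterior mean for a spike-and-slab prior with time-dependent weights, and optimal wealth is bounded below.

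If the prior has nonzero mean and the tolerance is scaled to zero, the explicit value is accurate beyond every power of the scale. It is exact for small scales if, in addition, the origin is interior to the convex hull of the support of the prior. In contrast, a Wasserstein ball of any finite order never yields more than the robust value of a market whose drift estimate is frozen at the prior mean.

\medskip
\noindent\textbf{Keywords}: Robust control, Bayesian learning, Convex relaxation, Saddle point, Reverse relative entropy, Wasserstein distance.

\noindent\textbf{MSC codes}: 91G10, 93E20, 60H30.
\end{abstract}

\section{Introduction}

The portfolio rule of \citet{M69} depends on expected returns, which are hard to estimate. A Bayesian investor treats the drift as random and replaces it by its posterior mean $\beta_t$; see \citet{L95}, \citet{KZ01} and \citet{BGP19}. This estimator inherits any error in the prior or in the price model.

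\citet{LLM26} therefore proposed to evaluate a strategy against all drifts $b_t$ whose discrepancy from $\beta_t$ is at most $\epsilon(t)$ at every time. Their leading examples are the Wasserstein and $L^p$ distances. They observed that the problem is time inconsistent, passed to the constraint $|b_t-\beta_t|\le\epsilon(t)$, and solved the resulting Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation for exponential utility. They present the pointwise constraint as a reformulation, but it defines a strictly smaller set. A constraint in mean allows the adversary to concentrate the error in the states where it does most harm. Their equation thus leaves the $L^p$ and Wasserstein problems unsolved.

In this paper, we treat the $L^2$ problem itself, with the constraint
\begin{equation}\label{eq:intro}
\E|b_t-\beta_t|^2\le\epsilon(t)^2,\qquad 0\le t\le T.
\end{equation}
Throughout, utility is exponential, the prior is sub-Gaussian, and $\epsilon$ is positive, continuous and nonincreasing. The expectation is taken under the Bayesian reference measure, and drifts are measured in Sharpe-ratio units. We consider both path-dependent drifts and the Markovian drifts of \citet{LLM26}.

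There are two obstacles. The constraint couples different states, so ordinary dynamic programming does not apply. Moreover, it bounds the time derivative of a relative entropy, and such a bound need not survive mixing of models. Convex duality is therefore not directly available either.

We make three contributions. First, for path-dependent drifts, we compute the closed convex hull of the ambiguity set (Theorem~\ref{thm:hull}). In effect, the adversary chooses a drift distortion $u_t$ and a breakdown intensity $k_t$ subject to
\[
\E\big[|u_t|^2+2k_t\big]\le\epsilon(t)^2,
\]
and after a breakdown the worst remaining outcome occurs. This description does not involve the utility. It reduces the portfolio problem to a convex minimization and gives a unique optimal strategy (Theorem~\ref{thm:general}).

Second, we determine exactly when this game has a saddle point, and we find it (Theorems~\ref{thm:verification} and~\ref{thm:criterion}). Let $F(t,y)$ be the Bayesian likelihood function, $f(t)=\inf_yF(t,y)$, and $m$ the prior mean. In the main case $\epsilon(0)<|m|$, the candidate worst-case drift is
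\[
b^*(t,y)=\nabla_y\log\big(\kappa(t)+F(t,y)\big),
\]
where the number $\kappa(t)$ makes \eqref{eq:intro} an equality. A saddle point exists if and only if
\begin{equation}\label{eq:criterion}
\kappa(t)\exp\Big(\int_t^T\frac{\d\kappa^+(s)}{\kappa(s)+f(s)}\Big)\le\kappa(T)+f(T)\qquad\text{for all }t\in[0,T],
\end{equation}
where $\d\kappa^+$ is the positive part of the measure $\d\kappa$. Under \eqref{eq:criterion}, the same explicit pair solves the Markovian problem.

Third, we compare the ambiguity models. If $m\ne0$, the explicit value is accurate to all orders as the tolerance is scaled to zero. If also $f(T)>0$, as for nondegenerate Gaussian priors, it is exact for small scales (Theorem~\ref{thm:small}). For $m\neq0$ the HJBI value is too high already at first order, although its source term is the correct short-horizon limit (Proposition~\ref{prop:feedback}). Under a Wasserstein ball, learning brings no gain, however small the radius (Proposition~\ref{prop:wass}).

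Our arguments draw on several lines of work. Pointwise drift constraints go back to \citet{CE02}, and entropy-based robustness is developed in \citet{HS01}. Duality for convex sets of models is treated by \citet{G05} and \citet{SW05}. Integrating \eqref{eq:intro} over $[0,T]$ gives a single ball in reverse relative entropy, which is convex. It is known in static problems that such a ball can move mass to the worst outcome \citep{BL15,VEK21}. Our breakdowns are a dynamic form of this effect; the new point is that they exactly convexify the time-by-time constraint. The passage from Theorem~\ref{thm:hull} to Theorem~\ref{thm:general} is the reverse information projection argument of \citet{Li99}.

Among recent studies, \citet{BCLL25} place the ambiguity on the prior, and \citet{Y26} uses rectangular sets around a Gaussian filter. \citet{A26} solves a Bayesian quadratic-loss problem with a forward entropy penalty on path space. He also points out that priors charging both signs of the drift bound the pricing density, which is our condition $f(T)>0$. \citet{BNP23} obtain first-order expansions for time-integrated $L^p$ balls, $p>3$, in a strong formulation with bounded strategies. None of these papers treats the constraint \eqref{eq:intro}.

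Section~\ref{sec:setup} states the problem. Section~\ref{sec:hull} proves the relaxation theorem. Section~\ref{sec:ver} gives the verification theorem and the criterion. Section~\ref{sec:ex} contains examples and comparisons, and Section~\ref{sec:con} lists what remains open.

\section{Robust Bayesian Optimization Problem}\label{sec:setup}

This section recalls the model of \citet{LLM26} in coordinates in which the noise is a standard Brownian motion. The assumptions made here hold throughout.

\subsection{Financial Market and Bayesian Estimation}

The interest rate is zero. There are $d$ stocks with a constant positive definite covariance matrix $\Sigma$ and an unknown constant drift. Define $Y$ by $Y_0=0$ and $\d Y_t=\Sigma^{-1/2}\operatorname{diag}(S_t)^{-1}\d S_t$. Then $Y_t=\vartheta t+W_t$, where $W$ is a standard Brownian motion and $\vartheta$ is independent of $W$. The law $\mu$ of $\vartheta$ has mean $m$ and satisfies $\int e^{\eta_0|z|^2}\mu(\d z)<\infty$ for some $\eta_0>0$.

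We work on the path space of $Y$ over $[0,T]$, with Wiener measure $\mQ$ and the augmented filtration $(\mc F_t)$. Put
\[
F(t,y)=\int e^{z\cdot y-|z|^2t/2}\mu(\d z),\qquad \varphi=\nabla_y\log F,\qquad F_t=F(t,Y_t),\qquad \beta_t=\varphi(t,Y_t).
\]
The Bayesian law $\mP$ of $Y$ has density process $F_t$ with respect to $\mQ$. The Bayesian estimator $\beta$ is a $\mP$-martingale starting at $m$, and $\hW=Y-\int_0^\cdot\beta_t\,\d t$ is a $\mP$-Brownian motion \citep{KZ01,BGP19}. The symbols $\E$ and $\|\cdot\|_p$ refer to $\mP$, and $\mc E$ is the stochastic exponential. Constants $C$ may change from line to line.

\begin{lemma}\label{lem:growth}
We have $F(t,y)\ge e^{m\cdot y-C}$ and $|\varphi(t,y)|\le C(1+|y|)$. All derivatives of $\log F$ of positive order grow at most polynomially in $y$, uniformly in $t$.
\end{lemma}
\begin{proof}
The first bound is Jensen's inequality. Since $z\cdot y\le\eta_0|z|^2/2+|y|^2/(2\eta_0)$, the posterior expectation of $e^{\eta_0|z|^2/2}$ at $(t,y)$ is at most $e^{C(1+|y|^2)}$. The posterior moments of order $n$ are therefore $O((1+|y|)^n)$. Each derivative of $\log F$ is a polynomial in these moments.
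\end{proof}

In particular, $\d Y_t=\varphi(t,Y_t)\,\d t+\d\hW_t$ has a unique strong solution, so $\hW$ generates $(\mc F_t)$.

\subsection{Ambiguity Setup}

A \emph{model} is a progressive process $b$ with $\int_0^T|b_t|^2\d t<\infty$ a.s.\ for which $L^b=\mc E(\int b\cdot\d Y)$ is a $\mQ$-martingale. It defines $\mP^b=L^b_T\,\mQ$, with expectation $\E^b$. Every drift with $|b_t|\le C(1+|Y_t|)$ is a model \citep[Corollary 3.5.16]{KS98}.

Fix a continuous nonincreasing function $\epsilon:[0,T]\to(0,\infty)$, and set
\begin{align*}
\mc B&=\{b\text{ a model}:\ \|b_t-\beta_t\|_2\le\epsilon(t)\text{ for all }t\},\\
\BM&=\{b\in\mc B:\ b_t=b(t,Y_t)\text{ for a Borel function }b\}.
\end{align*}
The set $\BM$ is that of \citet[Example 2.2]{LLM26} with $p=2$ and the norm $(v^\top\Sigma^{-1}v)^{1/2}$ on the original drifts. For $d=1$, every norm is a multiple of this one.

\subsection{Wealth Dynamics and Optimization Problem}

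Let $\mc A$ be the set of progressive $\alpha$ for which $X^\alpha=x_0+\int\alpha\cdot\d Y$ is defined and is a $\mQ$-martingale. The amounts held in the stocks are $\Sigma^{-1/2}\alpha_t$. By martingale representation, the terminal values are exactly the elements of $L^1(\mQ)$ with mean $x_0$. For a probability measure $R\sim\mQ$ and risk aversion $\gamma>0$, write
\[
\Gamma(\alpha,R)=-\log\E^R\big[e^{-\gamma(X_T^\alpha-x_0)}\big].
\]
The expected utility is $-e^{-\gamma x_0-\Gamma(\alpha,R)}$. The two robust problems are
\[
h=\sup_{\alpha\in\mc A}\inf_{b\in\mc B}\Gamma(\alpha,\mP^b),\qquad
\hM=\sup_{\alpha\in\mc A}\inf_{b\in\BM}\Gamma(\alpha,\mP^b).
\]
Both are posed at time zero, so their solutions are precommitment strategies.

For a single measure $R\sim\mQ$ we use the classical identities
\begin{equation}\label{eq:dual}
\sup_{\alpha\in\mc A}\Gamma(\alpha,R)=H(R):=-\EQ\log\frac{\d R}{\d\mQ},\qquad H(\mP^b)=\frac12\EQ\int_0^T|b_t|^2\d t,
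\end{equation}
with values in $[0,\infty]$. The first is the variational formula for relative entropy, and the second follows from Girsanov's theorem; see \citet{D02} and \citet{Le12}. If $H(R)<\infty$, the equality case of Jensen's inequality shows that the unique maximizer satisfies $\gamma(X_T-x_0)=\log(\d R/\d\mQ)+H(R)$.

\begin{remark}
\citet{LLM26} use the class $\mc A_2=\{\alpha:\E\int_0^T|\alpha_t|^2\d t<\infty\}$, which gives the same values. Indeed, $\mc A_2\subset\mc A$, because $\|F_T^{-1}\|_2<\infty$ implies $\EQ[(\int|\alpha|^2\d t)^{1/2}]<\infty$. Strategies with bounded wealth lie in $\mc A_2$, since It\^o's formula for $X^2$ gives, after localization, $\E\int|\alpha|^2\d t\le C+C\,\E\int|\alpha||\beta|\,\d t$. Finally, let $G_n$ be the truncation of $G=\gamma(X_T^\alpha-x_0)$ to $[-n,n]$. Then $\EQ G_n\to0$ and $e^{-G_n}\le e^{-G}+e^{-n}$, so bounded wealth suffices in the suprema. Their value is thus $V_0=-e^{-\gamma x_0-\hM}$.
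\end{remark}

\section{Convex Relaxation of the Ambiguity Set}\label{sec:hull}

In this section, we compute worst-case expectations over $\mc B$ and use the result to solve the path-dependent problem.

\subsection{Drift Distortion and Model Breakdown}

Let $\mc K$ be the set of progressive pairs $(u,k)$, with values in $\mR^d\times[0,\infty)$, such that
\[
\E\big[|u_t|^2+2k_t\big]\le\epsilon(t)^2\quad\text{for a.e. }t.
\]
For such a pair put
\[
D_t^{u,k}=\mc E\Big(\int u\cdot\d\hW\Big)_t\exp\Big(-\int_0^tk_s\,\d s\Big).
\]
Let $\mc C$ be the set of probability measures $R\sim\mP$ whose density process $Z$ with respect to $\mP$ satisfies $Z\ge D^{u,k}$ for some $(u,k)\in\mc K$. Informally, the drift is $\beta+u$ until an unobserved breakdown, which arrives at rate $k$, and is arbitrary afterwards.

For a random variable $\xi\ge0$, let $\bar\xi_t$ be its conditional essential supremum, the smallest $\mc F_t$-measurable $[0,\infty]$-valued majorant of $\xi$ \citep{BCJ03}. We use the progressive version $\bar\xi_t=\sup_n\E[(\xi\wedge n)^n\mid\mc F_t]^{1/n}$. Note that $\bar\xi_s\ge\bar\xi_t\ge\bar\xi_T=\xi$ a.s.\ for $s\le t$. With the convention $0\cdot\infty=0$, define
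\[
\Phi_\xi(u,k)=\E\Big[D^{u,k}_T\xi+\int_0^Tk_tD^{u,k}_t\,\bar\xi_t\,\d t\Big].
\]

\begin{theorem}[Relaxation theorem]\label{thm:hull}
The set $\mc C$ is convex and contains $\{\mP^b:b\in\mc B\}$. For every random variable $\xi\ge0$,
\begin{equation}\label{eq:hull}
\sup_{b\in\mc B}\E^b[\xi]=\sup_{R\in\mc C}\E^R[\xi]=\sup_{(u,k)\in\mc K}\Phi_\xi(u,k).
\end{equation}
In total variation, the closure of $\mc C$ is the closed convex hull of $\{\mP^b:b\in\mc B\}$.
\end{theorem}

\begin{proof}
The inclusion follows by taking $(u,k)=(b-\beta,0)$. The last assertion follows from convexity, \eqref{eq:hull} and the Hahn--Banach theorem in $L^1(\mP)$. By monotone convergence, it suffices to prove \eqref{eq:hull} for bounded $\xi$. On a grid $t_j=j\Delta$, $0\le j\le J=T/\Delta$, telescoping gives
\begin{equation}\label{eq:tele}
\sum_j\int_{t_j}^{t_{j+1}}\E\big[|\bar\xi_{t_j}-\bar\xi_t|+|\bar\xi_t-\bar\xi_{t_{j+1}}|\big]\d t\le\Delta\|\xi\|_\infty.
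\end{equation}

\noindent\textbf{Step 1: Convexity.}
Let $(u,k),(u',k')\in\mc K$ and $\theta\in(0,1)$. Set
\[
u''=\theta u+(1-\theta)u',\qquad k''=\theta k+(1-\theta)k'+\tfrac12\theta(1-\theta)|u-u'|^2.
\]
Then $|u''|^2+2k''=\theta(|u|^2+2k)+(1-\theta)(|u'|^2+2k')$. Hence $(u'',k'')\in\mc K$ and
\[
D^{u'',k''}=(D^{u,k})^\theta(D^{u',k'})^{1-\theta}\le\theta D^{u,k}+(1-\theta)D^{u',k'}.
\]
So $\mc C$ is convex.

\medskip\noindent\textbf{Step 2: The upper bound.}
Let $R\in\mc C$ have density process $Z\ge D=D^{u,k}$. Then $D$ is of class (D), so $D+\int kD\,\d t$ is a martingale. Since $Z-D\ge0$ and $\bar\xi_{t_{j+1}}\le\bar\xi_{t_j}$,
\[
\E[(Z-D)_{t_{j+1}}\bar\xi_{t_{j+1}}]\le\E[(Z-D)_{t_j}\bar\xi_{t_j}]+\E\int_{t_j}^{t_{j+1}}k_tD_t\,\bar\xi_{t_j}\,\d t.
\]
Sum over $j$ and let $\Delta\to0$, using \eqref{eq:tele} and dominated convergence. This gives $\E^R[\xi]\le\Phi_\xi(u,k)$. It remains to show that $\Phi_\xi(u,k)\le\sup_{b\in\mc B}\E^b[\xi]$ on $\mc K$.

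\medskip\noindent\textbf{Step 3: Reduction to simple pairs.}
By Fatou's lemma, $\Phi_\xi$ is lower semicontinuous in $L^2(\d t\otimes\d\mP)\times L^1(\d t\otimes\d\mP)$. We may therefore assume the following.
\begin{itemize}
\item[(S1)] The pair $(u,k)$ is bounded and is constant on the intervals of a dyadic grid.
\item[(S2)] For some $c<1$, we have $\E[|u_t|^2+2k_t]\le c\,\epsilon(t)^2$ for all $t$.
\item[(S3)] For some dyadic time $t_*>0$, the pair vanishes before $t_*$ and is a function of the increments of $\hW$ after $t_*$.
\end{itemize}
To see this, first truncate the pair and multiply it by a constant slightly below one. Next, replace it on each interval of a fine grid by its time average over the preceding interval, and by zero on the first. Jensen's inequality and uniform continuity of $\log\epsilon$ give (S2). Finally, take $t_*$ below the mesh and condition the value at each positive grid point $t$ on $\sigma(\hW_s-\hW_{t_*}:t_*\le s\le t)$. This preserves (S2). As $t_*\downarrow0$, these $\sigma$-fields increase to $\mc F_t$ up to null sets, so the conditioned pairs converge.

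\medskip\noindent\textbf{Step 4: Simulating a breakdown with a random seed.}
Refine the grid so that it contains $t_*$. From now on, $j$ ranges over the indices with $t_*\le t_j<T$. Let $q_j=1-e^{-\Delta k_{t_j}}$.

Choose a bounded progressive process $a^j$, vanishing before $t_{j+1}$, such that $G_j=\mc E(\int a^j\cdot\d\hW)_T$ satisfies
\begin{equation}\label{eq:steer}
\big\|\E[G_j\xi\mid\mc F_{t_{j+1}}]-\bar\xi_{t_{j+1}}\big\|_1\le\Delta.
\end{equation}
Such a process exists. The conditional density $e^{M\xi}/\E[e^{M\xi}\mid\mc F_{t_{j+1}}]$ achieves any prescribed accuracy for large $M$, and it is a stochastic exponential by martingale representation. Truncations of its integrand give densities that converge to it in probability, and hence in $L^1$ by Scheff\'e's lemma.

Fix $0<\ell<\Delta$ and an integer $n\ge2$. Partition $\mR$ into $n$ intervals of equal $N(0,\ell)$ probability. A seed $x\in[0,1)$ encodes variables $V$ and $(I_j)$ that are independent under Lebesgue measure, with $V$ uniform on $[0,1]$ and $I_j$ uniform on $\{1,\dots,n\}$. The $j$th \emph{window} is $[s_j,s_j+\ell)$, where $s_j=t_j+V(\Delta-\ell)$. Let $A_j$ be the event that $\hW^1_{s_j+\ell}-\hW^1_{s_j}$ lies in the $I_j$th interval, and put
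\[
\Lambda_j=1-q_j+nq_j\one_{A_j}.
\]

For a fixed seed, the martingale $\E[\Lambda_j\mid\mc F_t]$ equals one at $s_j$, is bounded, and is bounded away from zero. Write it as $\mc E(\int\zeta^j\cdot\d\hW)$, with $\zeta^j=0$ outside the window. Then
\[
\E\int_0^T|\zeta^j_t|^2\d t=-2\,\E\log\Lambda_j\le2\Delta\,\E k_{t_j}.
\]
The variable $\zeta^j_{s_j+r}$ is a fixed function of $r$, $q_j$, $I_j$ and $\hW^1_{s_j+r}-\hW^1_{s_j}$. Its law therefore does not depend on $V$. Averaging over the position of the window gives
\begin{equation}\label{eq:rate}
\int_0^1\E|\zeta^j_t|^2\,\d x\le\frac{2\Delta}{\Delta-\ell}\,\E k_{t_j}\qquad\text{for every }t.
\end{equation}

Define a perturbation $v^x$ as follows. Until one of the events $A_j$ has occurred, use $\zeta^j$ in the $j$th window and $u$ outside the windows. If $A_j$ is the first to occur, use $a^j$ from time $s_j+\ell$ onwards. The process $Z^x=\mc E(\int v^x\cdot\d\hW)$ is a martingale, because on each window and each gap its factor has conditional mean one.

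Let $Z^{u,V}$ be the stochastic exponential of $\int u\cdot\d\hW$ with $u$ switched off in the windows. Since $\Lambda_j=e^{-\Delta k_{t_j}}$ off $A_j$,
\[
Z^x_T=Z^{u,V}_Te^{-\int_0^Tk}\prod_i\one_{A_i^c}
+\sum_jZ^{u,V}_{s_j}e^{-\int_0^{t_j}k}\Lambda_jG_j\one_{A_j}\prod_{i<j}\one_{A_i^c}.
\]
For a given path and a given $V$, exactly one value of $I_j$ makes $A_j$ occur. Averaging over $(I_j)$ therefore yields
\[
\int_0^1Z_T^x\,\d x\ge\Big(1-\frac1n\Big)^J\int_0^1\Big[Z^{u,V}_Te^{-\int_0^Tk}+\sum_jZ^{u,V}_{s_j}e^{-\int_0^{t_j}k}q_jG_j\Big]\d V.
\]
As $\ell\to0$, the variable $Z^{u,V}_t$ tends to $D^{u,0}_t$ in $L^1$, uniformly in $t$ and $V$. By (S1), we have $q_j=\Delta k_{t_j}+O(\Delta^2)$, and
\[
\big\|D^{u,0}_{s_j}e^{-\int_0^{t_j}k}-D^{u,k}_t\big\|_1=O(\sqrt\Delta)\qquad\text{for }t\in[t_j,t_{j+1}].
\]
Multiply the averaged inequality by $\xi$ and take expectations, conditioning the $j$th term on $\mc F_{t_{j+1}}$. With \eqref{eq:steer} and \eqref{eq:tele}, we obtain
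\begin{equation}\label{eq:gain}
\liminf_{\ell\to0,\ n\to\infty}\int_0^1\E[Z^x_T\xi]\,\d x\ge\Phi_\xi(u,k)-C\sqrt\Delta,
\end{equation}
where $C$ depends only on $T$ and the bounds on $u$, $k$ and $\xi$.

\medskip\noindent\textbf{Step 5: Meeting the constraint for every seed.}
The bound \eqref{eq:rate} holds only on average over seeds. To repair this, let $U$ be an $\mc F_{t_*}$-measurable variable that is uniform on $[0,1)$ under $\mP$. Write $\oplus$ for addition modulo one, and set
\[
b^x=\beta+v^{x\oplus U}.
\]
The perturbations are jointly measurable and vanish before $t_*$. Hence $b^x$ is progressive, and conditioning on $\mc F_{t_*}$ shows that it is a model with $\d\mP^{b^x}/\d\mP=Z_T^{x\oplus U}$.

By (S3), the processes $\zeta^j$ and the events $A_j$ depend only on the seed and on the increments of $\hW$ after $t_*$. For each fixed $x$, the seed $x\oplus U$ is uniform and independent of these increments. Thus \eqref{eq:rate} gives, for all $x$ and $t$,
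\[
\E|b^x_t-\beta_t|^2\le\E|u_t|^2+\frac{2\Delta}{\Delta-\ell}\,\E k_t+\frac Jn\max_j\|a^j\|_\infty^2.
\]
By (S2), every $b^x$ belongs to $\mc B$ once $\ell$ is small and $n$ is large. On the other hand, $\int_0^1Z_T^{x\oplus U}\d x=\int_0^1Z_T^x\,\d x$ on every path. So \eqref{eq:gain} implies
\[
\sup_{b\in\mc B}\E^b[\xi]\ge\Phi_\xi(u,k)-C\sqrt\Delta.
\]
Letting $\Delta\to0$ completes the proof.
\end{proof}

\subsection{The Value and the Optimal Strategy}

We can now minimize entropy over the convex set $\mc C$.

\begin{theorem}\label{thm:general}
The path-dependent problem has the following properties.
\begin{itemize}
\item[(i)] Its value is $h=\inf_{R\in\mc C}H(R)$.
\item[(ii)] It has a unique optimal strategy in $\mc A$. For every minimizing sequence $(R_n)$ in (i), the optimal terminal wealth is
\[
x_0+\frac1\gamma\Big(h+\lim_n\log\frac{\d R_n}{\d\mQ}\Big),
\]
where the limit exists in $L^1(\mQ)$.
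\item[(iii)] If $\inf_{b\in\mc B}\Gamma(\alpha,\mP^b)>-\infty$, then for every $t>0$ the wealth $X^\alpha_T$ is bounded below by a finite $\mc F_t$-measurable variable.
\end{itemize}
\end{theorem}

\begin{proof}
Put $h'=\inf_{\mc C}H\le H(\mP)<\infty$ and $L_n=\d R_n/\d\mQ$. By convexity of $\mc C$,
\[
\EQ\log\cosh\Big(\frac12\log\frac{L_n}{L_{n'}}\Big)=\frac{H(R_n)+H(R_{n'})}2-H\Big(\frac{R_n+R_{n'}}2\Big)\longrightarrow0.
\]
Since $\log\cosh(x/2)\ge c\min(x^2,|x|)$ for some $c>0$, the sequence $\log L_n$ converges in $L^1(\mQ)$. Write its limit as $\log L_\infty$, so that $\EQ\log L_\infty=-h'$.

Let $R\in\mc C$ have $\mQ$-density $L$, and let $0<\theta\le1/2$. Then $\EQ\log((1-\theta)L_n+\theta L)\le-h'$. The integrand is $1$-Lipschitz in $\log L_n$, so in the limit
\[
\EQ\log\big(1-\theta+\theta L/L_\infty\big)\le0.
\]
Divide by $\theta$ and let $\theta\downarrow0$. Monotone convergence gives $\E^R[1/L_\infty]\le1$. Hence the attainable wealth $x_0+(h'+\log L_\infty)/\gamma$ guarantees $\Gamma\ge h'$.

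Conversely, \eqref{eq:hull} and \eqref{eq:dual} give $\inf_{\mc B}\Gamma(\alpha,\mP^b)=\inf_{\mc C}\Gamma(\alpha,R)\le h'$ for every $\alpha$. Thus $h=h'$.

Let $\alpha$ be optimal and put $\xi=e^{-\gamma(X^\alpha_T-x_0)}$. Then $\EQ[L_n\xi]\le e^{-h}$ by \eqref{eq:hull}. Fatou's lemma gives
\[
\EQ[L_\infty\xi]\le e^{-h}=\exp\EQ\log(L_\infty\xi).
\]
This is the equality case of Jensen's inequality, so $L_\infty\xi=e^{-h}$. This proves (ii).

For (iii), define $\xi$ in the same way and use $(u,k)=(0,\epsilon^2/2)$ in \eqref{eq:hull}. We get $\int_0^T\E\bar\xi_t\,\d t<\infty$. Since $\E\bar\xi_t$ is nonincreasing, it is finite for every $t>0$.
\end{proof}

\section{Verification Theorem and Optimal Control}\label{sec:ver}

We next decide when the adversary can do without breakdowns. In that case the solution is explicit and Markovian.

\subsection{A Verification Inequality}

For a continuous function $\lambda:[0,T]\to[0,\infty)$, define
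\[
b^\lambda(t,y)=\frac{\lambda(t)F(t,y)}{1+\lambda(t)F(t,y)}\,\varphi(t,y).
\]
This is a model by Lemma~\ref{lem:growth}. Denote its density process, law and expectation by $L^\lambda$, $\mP^\lambda$ and $\E^\lambda$. Completing the square gives, for $b\in\mR^d$,
\begin{equation}\label{eq:square}
|b|^2+\lambda F|b-\varphi|^2=\frac{\lambda F}{1+\lambda F}|\varphi|^2+(1+\lambda F)|b-b^\lambda|^2.
\end{equation}
Put
\[
N_t=\frac{1+\lambda(t)F_t}{L_t^\lambda},\qquad\underline N_t=\min_{s\le t}N_s,\qquad
\tau=\inf\{t:1/L^\lambda_t>\underline N_t\}\wedge T.
\]
Since $N_0\ge1$, continuity gives $1/L^\lambda\le\underline N$ on $[0,\tau]$. Let $\alpha^\lambda\in\mc A$ be the strategy with
\[
\gamma(X_T-x_0)=\log L_\tau^\lambda+\frac12\EQ\int_0^\tau|b^\lambda_t|^2\d t.
\]
It stops trading at $\tau$.

\begin{lemma}\label{lem:ver}
For every $b\in\mc B$,
\begin{equation}\label{eq:lower}
\Gamma(\alpha^\lambda,\mP^b)\ge\frac12\EQ\int_0^\tau\frac{\lambda F_t}{1+\lambda F_t}|\beta_t|^2\d t-\frac12\int_0^T\lambda\epsilon^2\,\d t.
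\end{equation}
\end{lemma}

\begin{proof}
Let $v=b-b^\lambda$, $M=L^b/L^\lambda$ and $\psi(x)=x-1-\log x\ge0$. In terms of the $\mP^\lambda$-Brownian motion $W^\lambda=Y-\int b^\lambda\d t$,
\[
\d\psi(M_t)=(M_t-1)\,v_t\cdot\d W^\lambda_t+\tfrac12|v_t|^2\d t.
\]
Let $\rho$ be the minimum of $\tau$ and the first time at which $|\log M_t|+|Y_t|+\int_0^t|v_s|^2\d s$ reaches $n$. The process $\underline N$ is bounded, nonincreasing and at most $N$. Integration by parts therefore gives
\begin{align*}
\EQ\psi(M_\rho)=\E^\lambda\Big[\frac{\psi(M_\rho)}{L^\lambda_\rho}\Big]
&\le\E^\lambda\big[\underline N_\rho\psi(M_\rho)\big]\\
&\le\frac12\E^\lambda\int_0^\rho N_t|v_t|^2\d t=\frac12\EQ\int_0^\rho(1+\lambda F_t)|v_t|^2\d t.
\end{align*}
Also $\EQ\log M_\rho=\frac12\EQ\int_0^\rho(|b_t^\lambda|^2-|b_t|^2)\,\d t$. Add the two relations and apply \eqref{eq:square} to $b$ and to $b^\lambda$. This yields
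\[
\EQ M_\rho-1\le\frac12\E\int_0^\rho\lambda\big(|b_t-\beta_t|^2-|b_t^\lambda-\beta_t|^2\big)\d t.
\]
Let $n\to\infty$, using Fatou's lemma on the left and dominated convergence on the right. Since $\EQ M_\tau=\E^b[1/L^\lambda_\tau]$ and $\log x\le x-1$,
\[
\log\E^b[1/L^\lambda_\tau]\le\frac12\int_0^T\lambda\epsilon^2\,\d t-\frac12\EQ\int_0^\tau\lambda F_t|b_t^\lambda-\beta_t|^2\d t.
\]
The definition of $\alpha^\lambda$ and \eqref{eq:square} now give \eqref{eq:lower}.
\end{proof}

\subsection{Saddle Points}

From now on, unless stated otherwise, $\lambda(t)$ is the smallest number $\lambda\ge0$ such that
\begin{equation}\label{eq:lambda}
\E\Big[\frac{|\beta_t|^2}{(1+\lambda F_t)^2}\Big]\le\epsilon(t)^2.
\end{equation}
The left side is jointly continuous, is strictly decreasing in $\lambda$ unless it vanishes, and tends to zero as $\lambda\to\infty$. Hence $\lambda(\cdot)$ is continuous, and equality holds wherever $\lambda(t)>0$. Write $b^*=b^\lambda$ and $L^*=L^\lambda$. Define
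\begin{equation}\label{eq:explicit}
\begin{gathered}
w(t,y)=\frac12\int_t^T\EQ|b^*(s,y+Y_{s-t})|^2\d s,\qquad \bar h=w(0,0),\\
\alpha_t^*=\frac1\gamma\big(b^*-\nabla_yw\big)(t,Y_t).
\end{gathered}
\end{equation}
By Lemma~\ref{lem:growth}, $w$ is a classical solution of $\partial_tw+\frac12\operatorname{tr}\nabla_y^2w+\frac12|b^*|^2=0$, and $\nabla_yw$ has polynomial growth. So $\alpha^*\in\mc A_2$, and It\^o's formula gives
\begin{equation}\label{eq:wealth}
\gamma(X_T^{\alpha^*}-x_0)=\log L_T^*+\bar h.
\end{equation}

\begin{theorem}[Verification theorem]\label{thm:verification}
The drift $b^*$ lies in $\BM$, and $\inf_b\sup_\alpha\Gamma=H(\mP^{b^*})=\bar h$ for both $\mc B$ and $\BM$. Moreover,
\begin{equation}\label{eq:bracket}
\bar h-\frac12\EQ\int_\tau^T|\beta_t|^2\d t\le\inf_{b\in\mc B}\Gamma(\alpha^\lambda,\mP^b)\le h\le\hM\le\bar h.
\end{equation}
The following statements are equivalent:
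\begin{itemize}
\item[(a)] $h=\bar h$;
\item[(b)] the game on $\mc A\times\mc B$ has a saddle point;
\item[(c)] almost surely, $1/L_T^*\le N_t$ for all $t\in[0,T]$.
\end{itemize}
When they hold, $(\alpha^*,b^*)$ is a saddle point and $\alpha^*$ is the unique optimal strategy, for both $\mc B$ and $\BM$. Its terminal wealth satisfies
\begin{equation}\label{eq:floor}
X_T^{\alpha^*}\ge x_0+\frac{\bar h-\log(1+\lambda(0))}{\gamma}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: The bounds.}
Since $\beta-b^*=\beta/(1+\lambda F)$, we have $b^*\in\BM$ and $\lambda\E|b_t^*-\beta_t|^2=\lambda\epsilon^2$. For $b\in\mc B$, identity \eqref{eq:square} gives
\[
\EQ|b_t|^2\ge\EQ\Big[\frac{\lambda F_t}{1+\lambda F_t}|\beta_t|^2\Big]-\lambda\epsilon^2,
\]
with equality for $b=b^*$. By \eqref{eq:dual}, this identifies the inf-sup value. Comparing the equality case with Lemma~\ref{lem:ver} gives \eqref{eq:bracket}. In particular, (b) implies (a).

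\medskip\noindent\textbf{Step 2: Sufficiency of (c).}
Under (c), $1/L_t^*=\E^\lambda[1/L_T^*\mid\mc F_t]\le\underline N_t$ for all $t$. Hence $\tau=T$, and $\alpha^\lambda=\alpha^*$ by \eqref{eq:wealth}. By \eqref{eq:dual} and \eqref{eq:bracket},
\[
\Gamma(\alpha,\mP^{b^*})\le\bar h\le\Gamma(\alpha^*,\mP^b)\qquad\text{for all }\alpha\in\mc A,\ b\in\mc B.
\]
This is the saddle property. The first inequality is strict unless $\alpha=\alpha^*$, which gives uniqueness. Condition (c) at $t=0$ gives \eqref{eq:floor}.

\medskip\noindent\textbf{Step 3: Necessity of (c).}
Assume (a). The constant sequence $\mP^{b^*}$ is then minimizing in Theorem~\ref{thm:general}, so $\alpha^*$ is optimal. With $\xi=1/L_T^*$, this means $\sup_{b\in\mc B}\E^b[\xi]=1$. By Theorem~\ref{thm:hull}, $\Phi_\xi\le1$ on $\mc K$.

We move a small part of the budget from distortion to breakdown. Let $\chi_t=\one_{\{\bar\xi_t>N_t\}}$. For small $\theta>0$, put
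\[
s(t)=1-\sqrt{1-2\theta\,\E\chi_t/\epsilon(t)^2},\qquad u=(1-s)(b^*-\beta),\qquad k=\theta\chi.
\]
Then $(u,k)\in\mc K$. Let $M=FD^{u,k}/L^*$ and $v=\beta+u-b^*=s\beta/(1+\lambda F)$. We have
\[
\Phi_\xi(u,k)=\EQ\Big[M_T+\theta\int_0^T\chi_tM_tL_t^*\bar\xi_t\,\d t\Big]
\]
and
\[
\log M=\int v\cdot\d Y-\int\Big(v\cdot b^*+\frac12|v|^2+k\Big)\d t.
\]
Uniformly in $t$, we have $\EQ|v_t|^2=O(\theta^2)$ and
\[
\EQ[v_t\cdot b_t^*]=s\lambda\epsilon^2=\theta\,\EQ[\lambda F_t\chi_t]+O(\theta^2).
\]
Using $M_T\ge1+\log M_T$ and $1+\lambda F=L^*N$, we find
\[
\EQ M_T\ge1-\theta\,\EQ\int_0^T\chi_tL_t^*N_t\,\d t-O(\theta^2).
\]
Insert this into $\Phi_\xi\le1$, divide by $\theta$ and let $\theta\downarrow0$. Since $M\to1$ in measure, Fatou's lemma gives
\[
\EQ\int_0^T\chi_tL_t^*(\bar\xi_t-N_t)\,\d t\le0.
\]
Thus $\chi=0$ a.e., and $\xi\le\bar\xi_t\le N_t$ for a.e.\ $t$. Continuity of $N$ yields (c).
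\end{proof}

\subsection{A Deterministic Criterion}

Condition (c) can be evaluated in terms of the prior and the tolerance. Recall that $f(t)=\inf_yF(t,y)$. Since $\|\beta_t\|_2$ is nondecreasing and starts at $|m|$, the following three cases are exclusive and exhaustive.

\begin{theorem}[Saddle-point criterion]\label{thm:criterion}
Consider the game on $\mc A\times\mc B$.
\begin{itemize}
\item[(i)] If $\epsilon(T)\ge\|\beta_T\|_2$, then $(0,0)$ is a saddle point and it is optimal not to trade.
\item[(ii)] If $\epsilon(0)\ge|m|$ and $\epsilon(T)<\|\beta_T\|_2$, there is no saddle point.
\item[(iii)] If $\epsilon(0)<|m|$, then $\kappa=1/\lambda$ is positive, continuous and of bounded variation. A saddle point exists if and only if \eqref{eq:criterion} holds.
\end{itemize}
\end{theorem}

\begin{proof}
In case (i), $\lambda\equiv0$ and (c) is immediate. In case (ii), $\lambda(0)=0$, so (c) would give $L_T^*\ge1$. Then $L_T^*=1$ and $b^*=0$ a.e., which violates the constraint near $T$. We turn to (iii), where $\lambda>0$ on $[0,T]$.

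\medskip\noindent\textbf{Step 1: Regularity of $\kappa$.}
For $a\ge0$, let
\[
g(t,a)=\E\big[|\beta_t|^2/(a+F_t)^2\big]>0.
\]
By Lemma~\ref{lem:growth}, each derivative of $|\varphi|^2/(a+F)^2$ is $O(e^{C|y|})$, uniformly in $t$ and $a$. The variable $\sup_t|Y_t|$ has all exponential moments under $\mP$. It\^o's formula and dominated convergence show that $g\in C^1([0,T]\times[0,\infty))$. Equality in \eqref{eq:lambda} reads
\begin{equation}\label{eq:kappa}
\kappa(t)^2g(t,\kappa(t))=\epsilon(t)^2.
\end{equation}
For $a>0$ we have $\partial_a(a^2g)>0$. By the implicit function theorem, $\kappa(t)$ is a $C^1$ function of $(t,\epsilon(t))$. Since $\epsilon$ is continuous and monotone, $\kappa$ is continuous and of bounded variation.

\medskip\noindent\textbf{Step 2: Evaluation of (c).}
It\^o's formula for $\log(\kappa(t)+F_t)$ gives
\begin{equation}\label{eq:L}
L_t^*=\frac{\kappa(t)+F_t}{1+\kappa(0)}\,e^{-B_t},\qquad N_t=\frac{1+\kappa(0)}{\kappa(t)}\,e^{B_t},\qquad B_t=\int_0^t\frac{\d\kappa(s)}{\kappa(s)+F_s}.
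\end{equation}
Hence (c) says that, for almost every path $\omega$ and all $t$,
\begin{equation}\label{eq:path}
\kappa(t)\exp\Big(\int_t^T\frac{\d\kappa(s)}{\kappa(s)+F(s,\omega_s)}\Big)\le\kappa(T)+F(T,\omega_T).
\end{equation}
Since $F\ge f$, this follows from \eqref{eq:criterion}.

Conversely, assume \eqref{eq:path}. Both sides are continuous in $\omega$, and Wiener measure has full support. So the inequality holds for every continuous path starting at zero. The finite measure $|\d\kappa|$ has no atoms. Every Borel path is therefore a $|\d\kappa|$-a.e.\ limit of continuous paths that start at zero and end at any prescribed point. By dominated convergence, \eqref{eq:path} holds for all Borel paths and all terminal points.

Take a Hahn decomposition for $\d\kappa$. On the negative set, let $\omega_s=nm$, so that $F(s,\omega_s)\to\infty$ as $n\to\infty$ by Lemma~\ref{lem:growth}. On the positive set, let $\omega_s$ be the first point of a fixed dense sequence with $F(s,\omega_s)<f(s)+1/n$. Let $n\to\infty$ and take the infimum over the terminal point. This gives \eqref{eq:criterion}.
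\end{proof}

\begin{remark}
In case (iii), $b^*(t,\cdot)$ is the time-$t$ posterior mean for the prior
\[
\frac{\kappa(t)\delta_0+\mu}{1+\kappa(t)}.
\]
This is a spike-and-slab prior in the sense of \citet{MB88}. The investor acts as if there were prior odds $\kappa(t)$ that the market offers no risk premium. The estimator is shrunk by the factor $F/(\kappa+F)$, so the shrinkage depends on the accumulated evidence $F$. The constant in the floor \eqref{eq:floor} is $1+\lambda(0)=|m|/\epsilon(0)$.

The criterion always holds when $\kappa$ is nondecreasing. When $\kappa$ is nonincreasing, it reduces to $\kappa(0)-\kappa(T)\le f(T)$.
\end{remark}

\section{Examples and Comparison of Ambiguity Sets}\label{sec:ex}

This section checks the criterion for small tolerances. It then compares the $L^2$ problem with the Wasserstein and feedback-type formulations.

\subsection{Small Tolerance Levels}

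Fix a positive, continuous, nonincreasing function $\epsilon_1$, and let $\epsilon=\eta\,\epsilon_1$ with $\eta>0$.

\begin{theorem}\label{thm:small}
Assume $m\ne0$. There is $c>0$ such that the following hold for all sufficiently small $\eta$.
\begin{itemize}
\item[(i)] We have
\[
\bar h-e^{-c(\log\eta)^2}\le\inf_{b\in\mc B}\Gamma(\alpha^\lambda,\mP^b)\le h\le\hM\le\bar h.
\]
\item[(ii)] If $f(T)>0$, then $h=\hM=\bar h$, and $\alpha^*$ in \eqref{eq:explicit} is the unique optimal strategy for both problems.
\end{itemize}
The condition $f(T)>0$ holds if $\mu(\{0\})>0$, or if $0$ is interior to the convex hull of the support of $\mu$.
\end{theorem}

\begin{proof}
For small $\eta$, case (iii) of Theorem~\ref{thm:criterion} applies. The function $a^2g(t,a)$ increases in $a$, and $g$ is $C^1$ and bounded away from zero on $[0,T]\times[0,1]$. So \eqref{eq:kappa} gives $\eta/C\le\kappa\le C\eta$. Taking logarithms in \eqref{eq:kappa}, we bound total variations on $[0,T]$:
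\[
\operatorname{TV}(\log\kappa)\le C+C\operatorname{TV}(\kappa)\le C+C\eta\operatorname{TV}(\log\kappa).
\]
The left side is finite, so it is bounded uniformly for small $\eta$. Thus $|B_t|\le C$ in \eqref{eq:L}, which gives $1/L_t^*\le C/F_t$ and $N_t\ge1/(C\eta)$.

Since $F$ is nonincreasing in time, $F_t\ge f(T)$. If $f(T)>0$, condition (c) therefore holds for small $\eta$. This proves (ii).

In general, $\tau<T$ implies $\min_tF_t\le C\eta$. By Lemma~\ref{lem:growth}, this implies $\min_tm\cdot Y_t\le\log\eta+C$. The reflection principle gives $\mQ(\tau<T)\le e^{-3c(\log\eta)^2}$ for some $c>0$. Now (i) follows from \eqref{eq:bracket} and the Cauchy--Schwarz inequality.

Finally, $F\ge\mu(\{0\})$. If $0$ is interior to the convex hull of the support, then $F(T,y)\to\infty$ as $|y|\to\infty$, so its infimum is attained and is positive.
\end{proof}

\begin{example}[Gaussian prior]
Let $\mu=N(m,\Xi)$, with $m\ne0$ and $\Xi$ positive definite. Then
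\[
\varphi(t,y)=(\Xi^{-1}+tI)^{-1}(\Xi^{-1}m+y),\qquad F=f\exp\big(\tfrac12\varphi^\top(\Xi^{-1}+tI)\varphi\big),
\]
where $f(t)=\det(I+t\Xi)^{-1/2}e^{-m^\top\Xi^{-1}m/2}>0$. In every dimension and for every horizon, \eqref{eq:explicit} is the exact solution for small $\eta$. Computing it takes one scalar equation for each $t$, followed by Gaussian integration.
\end{example}

\begin{example}[Known drift]
Let $\mu=\delta_m$ with $m\ne0$. Then $f\equiv0$ and $g(t,0)=|m|^2e^{|m|^2t}$. By \eqref{eq:kappa}, $\kappa(T)<\kappa(0)$ for small $\eta$, so \eqref{eq:criterion} fails and $h<\bar h$. The hypothesis in Theorem~\ref{thm:small}(ii) therefore cannot be dropped.

Here the feedback strategy of \citet{LLM26} holds deterministic amounts, which are nonzero for small $\eta$. By Theorem~\ref{thm:general}(iii), its worst-case utility over $\mc B$ is $-\infty$.
\end{example}

\subsection{Wasserstein Ambiguity}

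For $1\le p<\infty$, let $\mc W_p$ be the set of Markovian models such that
\[
W_p\big(\operatorname{Law}_{\mP}(b_t),\operatorname{Law}_{\mP}(\beta_t)\big)\le\epsilon(t)\qquad\text{for all }t.
\]
Let $h^{W_p}$ be the corresponding sup-inf value. This set contains rearrangements of the estimator across states, and these remove the benefit of learning.

\begin{proposition}\label{prop:wass}
For every $1\le p<\infty$,
\[
0\le h^{W_p}\le\frac12\int_0^T\big(|m|-\epsilon(t)\big)_+^2\,\d t.
\]
In particular, if $m=0$, it is optimal not to trade, however small the tolerance.
\end{proposition}

\begin{proof}
The lower bound comes from $\alpha=0$. Choose a Borel map $x\mapsto(z(x),z'(x))$ that sends Lebesgue measure on $[0,1)$ to $\mu\otimes N(0,I)$. Then $q(t,x)=\varphi(t,tz(x)+\sqrt t\,z'(x))$ has the law of $\beta_t$.

Fix $\theta\in(0,1)$, and let $c(t)$ be the point of least norm within distance $\theta\epsilon(t)$ of $m$. Put
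\[
q_K=q\one_{\{|q|\le K\}},\qquad\tilde q(t,x)=q_K(t,x)-\int_0^1q_K(t,x')\,\d x'+c(t).
\]
The moments of $\beta_t$ are bounded uniformly in $t$. Hence, for large $K$, we have $\|\tilde q(t,\cdot)-q(t,\cdot)\|_{L^p}\le\epsilon(t)$ for all $t$. Let $C$ bound $|\tilde q|$.

For $t>0$, let $U(t,y)=\mP(Y_t^1\le y^1)$, so that $U(t,Y_t)$ is uniform under $\mP$. On a grid of mesh $\Delta=T/J$ and for $x\in[0,1)^J$, set $b^x_0=m$ and
\[
b^x_t=\tilde q\big(t,x_j\oplus U(t,Y_t)\big),\qquad t\in(t_j,t_{j+1}].
\]
Each $b^x$ belongs to $\mc W_p$, and $\int_0^1b_t^x\,\d x_j=c(t)$ on every path.

Let $R=\int\mP^{b^x}\d x$. On $(t_j,t_{j+1}]$, the ratio $\Lambda_t=L_t^{b^x}/L_{t_j}^{b^x}$ depends on $x$ only through $x_j$. By the stochastic Fubini theorem, $R=\mP^{\bar b}$ with
\[
\bar b_t=\frac{\int_0^1b_t^x\Lambda_t\,\d x_j}{\int_0^1\Lambda_t\,\d x_j},\qquad\text{so that}\qquad
\bar b_t-c(t)=\int_0^1(b^x_t-\bar b_t)(\Lambda_t-1)\,\d x_j.
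\]
Thus $\EQ|\bar b_t-c(t)|^2\le4C^2(e^{C^2\Delta}-1)$. For every $\alpha$,
\[
\inf_{b\in\mc W_p}\Gamma(\alpha,\mP^b)\le\Gamma(\alpha,R)\le\frac12\EQ\int_0^T|\bar b_t|^2\d t.
\]
Let $\Delta\to0$ and then $\theta\uparrow1$.
\end{proof}

The value without ambiguity is $h_0=\frac12\EQ\int_0^T|\beta_t|^2\d t$. For a centred prior other than $\delta_0$, we have $h_0>0=h^{W_p}$. So the Wasserstein value does not approach the Bayesian value as the radius vanishes.

The $L^2$ value does approach it, for every prior. Indeed, for a constant $\lambda$ we have $L^\lambda=(1+\lambda F)/(1+\lambda)$ and $N\equiv1+\lambda$, so $\tau=T$. Lemma~\ref{lem:ver} with $\lambda=1/\epsilon(0)$ then gives $h\to h_0$ as $\epsilon(0)\to0$.

\subsection{Feedback-type Ambiguity}

In our coordinates, the source term of the reduced equation in \citet{LLM26} is $\frac12(|\varphi|-\epsilon)_+^2$. Their solution corresponds to the value
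\[
h^{\mathrm{fb}}=\frac12\EQ\int_0^T\big(|\beta_t|-\epsilon(t)\big)_+^2\,\d t.
\]

\begin{proposition}\label{prop:feedback}
\begin{itemize}
\item[(i)] Let $m\ne0$ and $\epsilon=\eta\,\epsilon_1$. As $\eta\downarrow0$,
\begin{align*}
\hM&=h_0-\eta\int_0^T\epsilon_1(t)\,\|\beta_t/F_t\|_2\,\d t+O(\eta^2),\\
h^{\mathrm{fb}}&=h_0-\eta\int_0^T\epsilon_1(t)\,\|\beta_t/F_t\|_1\,\d t+O(\eta^2).
\end{align*}
The first expansion also holds for $h$, and the first integral is strictly larger than the second.
\item[(ii)] For a fixed prior and tolerance function, each of $h/T$, $\hM/T$ and $h^{W_2}/T$ tends to $\frac12(|m|-\epsilon(0))_+^2$ as $T\downarrow0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:kappa}, $\kappa(t)=\epsilon(t)/\sqrt{g(t,0)}+O(\eta^2)$. Also
\[
|b_t^*|^2=|\beta_t|^2\big(1-2\kappa/F_t+O(\kappa^2/F_t^2)\big),\qquad\EQ\big[|\beta_t|^2/F_t\big]=g(t,0)=\|\beta_t/F_t\|_2^2.
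\]
This gives the first expansion for $\bar h$, and Theorem~\ref{thm:small}(i) transfers it to $h$ and $\hM$. The second follows from $\EQ|\beta_t|=\|\beta_t/F_t\|_1$.

For $t>0$, the continuous function $|\varphi(t,y)|/F(t,y)$ is not identically zero. By Lemma~\ref{lem:growth}, it tends to zero along $y=nm$. Hence $|\beta_t|/F_t$ is not constant, and its $L^2$ norm exceeds its $L^1$ norm.

(ii) The point of least norm in the ball of radius $\epsilon(t)$ about $\beta_t$ defines a drift in $\BM$. Since $\BM\subset\mc W_2$, all three values are at most $h^{\mathrm{fb}}$, and $h^{\mathrm{fb}}/T$ has the stated limit.

If $b\in\mc W_2$, the triangle inequality with $\delta_m$ gives $\|b_t-m\|_2\le\epsilon(t)+\|\beta_t-m\|_2$. So all three sets lie in the $L^2$ ball with tolerance $\epsilon+2\|\beta_T-m\|_2$. Apply Lemma~\ref{lem:ver} to this ball with a constant $\lambda\ge0$. Each of the three lower limits is at least
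\[
\frac12\Big(\frac{\lambda}{1+\lambda}|m|^2-\lambda\,\epsilon(0)^2\Big).
\]
The supremum over $\lambda$ is $\frac12(|m|-\epsilon(0))_+^2$.
\end{proof}

\begin{remark}
The posterior at $(t,y)$ is again a sub-Gaussian prior, with mean $\varphi(t,y)$. Part (ii) therefore identifies the source term of the HJBI equation as the value per unit time of a commitment of vanishing length. On that scale the $L^2$, $W_2$ and pointwise formulations agree. On a fixed horizon they can differ, as shown above.
\end{remark}

\section{Conclusion}\label{sec:con}

For path-dependent drifts, a time-by-time $L^2$ ball around the Bayesian estimator has the same worst cases as a convex family of drift distortions and model breakdowns. With exponential utility, this determines the value and the unique optimal strategy. It also gives an exact test for a saddle point. When the test is passed, an explicit spike-and-slab rule solves both the path-dependent problem and the Markovian $L^2$ problem of \citet{LLM26} in the Sharpe-ratio norm.

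Some questions remain open. When the test fails, the path-dependent optimum is characterized by Theorem~\ref{thm:general} but is not explicit, and the Markovian value is only bracketed by \eqref{eq:bracket}. We have not solved the problem for other norms or for $p\ne2$. For Wasserstein balls with $m\neq0$, we have an upper bound and, for $p=2$, the short-horizon limit, but no general formula for the value.

\end{document}
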